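# Sampling via Fractal Langevin Schedules: Optimal Acceleration for Gaussians, None in General

Claude

*Autonomous unpublished manuscript*

## Abstract

Well-scheduled long steps accelerate gradient descent without momentum. We determine whether they also accelerate its sampling counterpart, the unadjusted Langevin algorithm, when step sizes and noise levels may be any sequences chosen in advance. For Gaussian targets with condition number $\kappa$, they do. A schedule assembled from fractal Chebyshev blocks reaches accuracy $\varepsilon$ in dimension $d$ in $O(\sqrt\kappa\log(d/\varepsilon))$ steps, which is optimal, with no Metropolis correction. For general smooth, strongly log-concave targets, they do not. Already in the plane and at constant accuracy, every schedule needs $\Omega(\kappa)$ steps, even if its steps are arbitrarily long, negative or random. Scheduling therefore accelerates optimization, but not sampling, on the same class of functions.

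## 1 Introduction

The Langevin algorithm is gradient descent with injected Gaussian noise, and it is a basic tool of Bayesian machine learning. Its step size and noise level are commonly decayed or cycled [WT11, ZLZ+20]. Yet the guarantees we know for it are all at least linear in the condition number $\kappa$. Faster samplers change the algorithm, usually by adding a velocity variable.

In optimization, such a change is unnecessary. Chebyshev step sizes give the rate $\sqrt\kappa$ on quadratics [You53]. Agarwal, Goel and Zhang [AGZ21], building on [LF71], showed that a fractal ordering keeps these steps stable under perturbations. The silver schedule gives $O(\kappa^{0.787})$ on all smooth, strongly convex functions [AP25]. This suggests the question:

> *Can a schedule of step sizes and noise levels, by itself, accelerate the Langevin algorithm?*

We settle the dependence on $\kappa$ for both function classes. Our starting point is the expansion of perturbed gradient descent into partial products used in [AGZ21]. There, the aim is to make the accumulated perturbation small. A sampler must instead give it the correct covariance, at every eigenvalue simultaneously.

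### 1.1 Our contributions

**Optimal acceleration on Gaussians.** The degree-doubling identity behind the fractal ordering also gives an exact annealing rule. One noiseless Chebyshev block of length $n$ turns the stationary law for blocks of length $2n$ into the stationary law for blocks of length $n$. This yields a schedule with $O(\sqrt\kappa\log(d/\varepsilon))$ steps (Theorem 4), which is stable under gradient errors (Theorem 5). No deterministic schedule is faster by more than a constant factor. With the usual rule tying noise to step size, $\Omega(\sqrt d/\varepsilon)$ steps are needed (Proposition 6).

**No acceleration in general.** We construct two potentials on $\mathbb R^2$ such that any schedule that samples both to a small constant accuracy has at least $\kappa/400$ steps (Theorem 7). Nothing is assumed about the sizes or signs of the steps, or about the noise levels. A constant step size matches this bound up to a constant factor.

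At fixed dimension $d\ge2$ and fixed small accuracy, the resulting picture is as follows.

| Steps with the best schedule | Quadratic $f$ | Smooth, strongly convex $f$ |
|---|---|---|
| Minimizing $f$ | $\Theta(\sqrt\kappa)$ | $O(\kappa^{0.787})$ |
| Sampling from $e^{-f}$ (this paper) | $\Theta(\sqrt\kappa)$ | $\Theta(\kappa)$ |

### 1.2 Related work

**Acceleration by step sizes.** Beyond the works above, random step sizes accelerate separable convex optimization [AP24], and step size rules accelerate the search for stationary points of nonconvex functions [HJ26, LZZ26]. The factorization tree and the ordering that we use are due to [LF71]. Our stability proof is an undamped, step-weighted version of the tree exchange argument of [LF71, AGZ21].

**Polynomial methods for Gaussian sampling.** Krylov methods already use $O(\sqrt\kappa\log(d/\varepsilon))$ queries [CDL+23]. What is new in Theorem 4 is that the Langevin iteration attains this rate. Chebyshev polynomials also appear in accelerated Gibbs samplers [FP17] and in the SK-ROCK integrator [AAV18, PVZ20], both of which use three-term recurrences. They set the integration times of Hamiltonian Monte Carlo in [WW23]. Our final correction step follows the postprocessing idea of [LM13, Vil15].

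**Log-concave sampling.** Samplers based on the kinetic Langevin diffusion achieve sublinear dependence on $\kappa$ [ACZ25, CCRZ26]. Theorem 7 shows that no schedule for the ordinary algorithm matches them. Lee, Shen and Tian [LST21] prove lower bounds for Metropolized samplers with a fixed step size, and ask whether variable step sizes can do better. We answer the corresponding question for the unadjusted algorithm. Recent work on Langevin schedules studies decaying steps and annealed potentials [RS26, HZ26]. We know of no earlier $\Omega(\kappa)$ bound that allows unstable steps and arbitrary noise levels.

## 2 Preliminaries

### 2.1 The Langevin algorithm

Let $\mathcal F(m,L)$ be the class of $m$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient, and let $\kappa=L/m$. For $f\in\mathcal F(m,L)$ with minimizer $x^*$, the target distribution is $\pi_f\propto e^{-f}$. The algorithm is

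$$x_t=x_{t-1}-\eta_t\nabla f(x_{t-1})+\sigma_t\xi_t,\qquad t=1,\dots,T, \tag{1}$$

where the $\xi_t\sim\mathcal N(0,I)$ are independent.

A *schedule* is a sequence of real pairs $(\eta_t,\sigma_t)$. It may depend on $m$, $L$, $d$ and the desired accuracy, but not on $f$. A *random schedule* is such a sequence drawn independently of the $\xi_t$. We write $\nu_f$ for the law of $x_T$.

The standard choice is $\eta_t=\eta\le 1/L$ and $\sigma_t^2=2\eta$. It satisfies [DMM19]

$$W_2^2(\nu_f,\pi_f)\le(1-m\eta)^T\,W_2^2(\delta_{x_0},\pi_f)+2\kappa d\eta. \tag{2}$$

Starting from $x^*$, this gives $\sqrt m\,W_2\le\varepsilon$ in $O(\kappa d\varepsilon^{-2}\log(d/\varepsilon))$ steps.

### 2.2 The special case of Gaussians

For any schedule, define

$$p_{s:t}(\lambda)=\prod_{r=s}^t(1-\eta_r\lambda),\qquad v_t(\lambda)=\sum_{s=1}^t\sigma_s^2\,p_{s+1:t}(\lambda)^2 .$$

The $p_{s:t}$ are the infix polynomials of [AGZ21]. We call $v_t$ the *variance polynomial*. It satisfies $v_0=0$ and

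$$v_t=(1-\eta_t\lambda)^2v_{t-1}+\sigma_t^2. \tag{3}$$

If $f(x)=\frac12(x-x^*)^\top A(x-x^*)$, unrolling (1) gives

$$x_t\sim\mathcal N\big(x^*+p_{1:t}(A)(x_0-x^*),\ v_t(A)\big).$$

Let $\lambda_i$ be the eigenvalues of $A$, let $a_i$ be the coordinates of $x_0-x^*$ in its eigenbasis, and put $r_i=\lambda_iv_T(\lambda_i)$. Then

$$\mathrm{KL}(\nu_f\|\pi_f)=\frac12\sum_{i=1}^d\Big[\lambda_ia_i^2\,p_{1:T}(\lambda_i)^2+r_i-1-\ln r_i\Big]. \tag{4}$$

Optimization only requires $p_{1:T}\approx0$ on $[m,L]$. Sampling also requires that a nonnegative combination of squared suffix products approximate $1/\lambda$.

### 2.3 Skewed Chebyshev polynomials

Set $M=2L$, and parametrize $[0,M]$ by $\lambda=M\sin^2\varphi$. For polynomials, $\|\cdot\|$ denotes the uniform norm on $[0,M]$. For $\omega\in(0,\pi)$, let

$$P_{k,\omega}(\lambda)=\frac{\cos(2k\varphi)-\cos\omega}{1-\cos\omega}.$$

This polynomial has degree $k$ and equals $1$ at $\lambda=0$. The double-angle formula gives the following facts, the second for even $k$:

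$$P_{1,\omega}=1-\frac{\lambda}{M\sin^2(\omega/2)},\qquad P_{k,\omega}=P_{k/2,\,\pi-\omega/2}\;P_{k/2,\,\omega/2},\qquad \|P_{k,\omega}\|=\max\{1,\cot^2(\omega/2)\}. \tag{5}$$

We write $c_n=P_{n,\pi/2}=\cos(2n\varphi)$ for the Chebyshev polynomial of the interval $[0,M]$.

## 3 The annealed fractal schedule

Throughout this section, $f\in\mathcal F(m,L)$ is quadratic. Proofs are in Appendix A.

### 3.1 Construction

**Definition 1 (Fractal blocks).** For $k$ a power of 2, define lists of step sizes by

$$S(1,\omega)=\Big[\frac1{M\sin^2(\omega/2)}\Big],\qquad S(k,\omega)=S(k/2,\pi-\omega/2)\ \text{ followed by }\ S(k/2,\omega/2).$$

The *block* $\mathsf B_n$ consists of $n$ noiseless gradient steps with sizes $S(n,\pi/2)$.

By (5), the product of $1-\eta\lambda$ over $S(k,\omega)$ is $P_{k,\omega}$. In particular, $\mathsf B_n$ has polynomial $c_n$. It is the reversed fractal schedule of [AGZ21], with the lower endpoint of the interval moved to zero. In units of $1/M$,

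$$\mathsf B_1=[2],\qquad \mathsf B_2\approx[1.17,\ 6.83],\qquad \mathsf B_4\approx[1.45,\ 3.24,\ 1.04,\ 26.27].$$

**Definition 2 (Annealed fractal schedule).** Let $N$ be the smallest power of 2 with $N\ge\sqrt\kappa$, and let $K\ge1$ be an integer. For $n=N,N/2,\dots,1$:

1. Run $\mathsf B_n$ once, adding no noise.
2. Run $\mathsf B_n$ a further $K$ times, adding noise of variance $4n^2/M$ at the last step of each run.

Finish with one step having $\eta=\sigma^2=1/M$.

The total length is $T=(K+1)(2N-1)+1\le4\sqrt\kappa\,(K+1)$.

### 3.2 Basic properties

The steps of $\mathsf B_n$ sum to $2n^2/M$, so a noisy block receives the usual amount of Langevin noise in a single injection. Its stationary variance is

$$s_n(\lambda)=\frac{4n^2}{M\sin^2(2n\varphi)}.$$

For large $n$ this can be far from $1/\lambda$, and it even has poles. However, the errors at consecutive scales are related exactly.

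**Proposition 3 (Exact annealing).** Wherever the terms are finite:

- (i) $c_n^2s_n+4n^2/M=s_n$;
- (ii) $c_n^2s_{2n}=s_n$;
- (iii) $(1-\lambda/M)^2s_1+1/M=1/\lambda$.

Thus the noisy blocks mix, the noiseless blocks change the scale without adding error, and the last step removes the remaining bias. An eigenvalue with $|c_n|=1$ does not mix at scale $n$. This is harmless, because the product of the $c_n$ over all scales is small throughout $[m,L]$.

### 3.3 Convergence and stability

**Theorem 4 (Accelerated sampling).** Let $D=c_1c_2c_4\cdots c_N$. The annealed fractal schedule satisfies

$$p_{1:T}=(1-\lambda/M)\,D^{K+1},\qquad \lambda v_T=1-(1-\lambda/M)\,D^{2K},$$

and $|D|\le\frac12$ on $[m,L]$. Consequently, with $\Delta=f(x_0)-f(x^*)$,

$$\mathrm{KL}(\nu_f\|\pi_f)\le 4^{-K-1}\Delta+\tfrac d2\,16^{-K}.$$

For $\varepsilon\le\frac14$, the choice $K=\lceil\log_4((\Delta+\sqrt d)/\varepsilon^2)\rceil$ gives $\mathrm{KL}\le\varepsilon^2$ in $O\big(\sqrt\kappa\log((\Delta+d)/\varepsilon)\big)$ steps.

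In exact arithmetic, the order of the steps within a block does not affect the output. A poor order can nevertheless amplify errors exponentially [AGZ21]. The fractal order prevents this.

**Theorem 5 (Stability).** For the annealed fractal schedule:

- (i) Every iterate satisfies $\mathbb E\|x_t-x^*\|^2\le\|x_0-x^*\|^2+11Kd/m$.
- (ii) If the gradient at each step $t$ is corrupted by an arbitrary error $e_t$, the output changes by at most $\frac4m\sum_t\|e_t\|$, for every realization of the noise.

### 3.4 Optimality, and the role of the noise schedule

**Proposition 6.** Let $\varepsilon\le\frac14$. Suppose a deterministic schedule achieves $\mathrm{KL}(\nu_f\|\pi_f)\le\varepsilon^2$ for every quadratic $f\in\mathcal F(m,L)$ and every start with $\Delta\le d/2$. Then:

- (i) $T\ge\frac{\sqrt\kappa-1}{4}\ln\frac{\sqrt d}{3\varepsilon}$.
- (ii) If $\sigma_t^2=2\eta_t$ for all $t$, then also $T\ge\frac{\sqrt d}{9\varepsilon}$.

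By (i), Theorem 4 is optimal for $\kappa\ge2$. By (ii), its logarithmic dependence on $d/\varepsilon$ requires scheduling the noise separately from the step size.

## 4 Beyond Gaussian targets

### 4.1 Log-concave targets: a tight lower bound

Chebyshev steps can fail on non-quadratic objectives [AGZ21], but in optimization a different schedule recovers part of the speedup [AP25]. For sampling, no such schedule exists.

**Theorem 7 (No acceleration from any schedule).** There are absolute constants $\varepsilon_0>0$ and $\kappa_0$ with the following property. For every $d\ge2$ and $L/m=\kappa\ge\kappa_0$, there are $f_0,f_1\in\mathcal F(m,L)$, both minimized at $0$, such that any deterministic or random schedule of length $T$, started at $x_0=0$ and satisfying

$$\min\big\{\mathrm{TV}(\nu_{f_i},\pi_{f_i}),\ \sqrt m\,W_2(\nu_{f_i},\pi_{f_i})\big\}\le\varepsilon_0\qquad\text{for }i=0,1,$$

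has $T\ge\kappa/400$.

By (2), the bound is tight at fixed dimension and accuracy. By Pinsker's inequality, it also applies to accuracy in KL divergence.

The model includes an isotropic Gaussian initialization, which is a first step with $\eta_1=0$. It also includes returning a randomly chosen iterate, which is a random schedule padded with zeros. The schedule may be designed with full knowledge of the pair $\{f_0,f_1\}$.

### 4.2 The hard pair

We work in the plane, with $x=(u,y)$, $L=2$ and $m=\mu/2$, where $\mu=4/\kappa\le\frac12$. Define

$$b=\frac{\sqrt\mu}{5},\qquad \alpha=\tfrac12\arctan b,\qquad \mathcal C=\{(u,y):|y|\le|u|\tan\alpha\}.$$

The thin double cone $\mathcal C$ is a union of lines through the origin, and

$$\operatorname{dist}(x,\mathcal C)=(|y|\cos\alpha-|u|\sin\alpha)_+.$$

In the quadrant $u,y\ge0$, use coordinates along and across the upper edge of the cone:

$$h=u\cos\alpha+y\sin\alpha,\qquad w=y\cos\alpha-u\sin\alpha.$$

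On this quadrant, set

$$2G(x)=\begin{cases}h^2+w^2,& w\le0 \quad\text{(region I)},\\[2pt] h^2-\frac\mu2w^2,&0\le \mu w\le 2bh\quad\text{(region II)},\\[2pt] \frac{25}{23}(h-bw)_+^2,&\mu w\ge 2bh\quad\text{(region III)}.\end{cases}$$

Extend $G$ to be even in $u$ and in $y$. The two potentials are

$$f_0(x)=\tfrac\mu2\|x\|^2,\qquad f_1(x)=\tfrac\mu2\|x\|^2+G(x).$$

Theorem 7 follows from three lemmas, proved in Appendix B.

**Lemma 8 (Regularity).** Both potentials lie in $\mathcal F(\mu/2,2)$ and are minimized at $0$.

**Lemma 9 (Comparison with the variance polynomial).** For any deterministic schedule run on $f_1$ from $x_0=0$,

$$\mathbb E\operatorname{dist}(x_T,\mathcal C)^2\le e^{\mu T}\,v_T(\mu).$$

**Lemma 10 (The target is wider).** There are absolute constants $R\ge8$ and $\mu_0>0$ such that, for all $\mu\le\mu_0$,

$$\mathbb E_{\pi_{f_1}}\min\{\mu\operatorname{dist}(x,\mathcal C)^2,\ R\}\ge1.02.$$

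### 4.3 Overview of the argument

The potential $f_1$ is a narrow valley along the $y$-axis. On the valley floor it agrees with $f_0$, but the valley widens as $|y|$ grows. This pushes probability outward, an entropic effect familiar from stiff molecular systems [Fix74]. An optimizer can ignore the effect, but a sampler must reproduce it.

A long step taken from the valley wall does move outward in $y$. It also overshoots far across the valley, and $G$ is shaped so that the return trip cancels the outward motion. Lemma 9 makes this precise: compared with the Gaussian recursion (3), one step of any length gains at most a factor $e^{\mu}$.

Accuracy on $f_0$ forces $\mu v_T(\mu)\approx1$. Accuracy on $f_1$ then requires a gain of about 2%, which takes $\Omega(1/\mu)$ steps.

## 5 Conclusion

On Gaussians, the self-similar structure of Chebyshev step sizes gives the Langevin algorithm optimal mixing and exponentially small bias. On general strongly log-concave targets, no schedule improves the order of the dependence on $\kappa$.

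**Open questions.**

- Theorem 7 does not cover state-dependent step sizes or noise that is correlated across steps. Does either suffice for acceleration?
- The hard potential has a discontinuous Hessian. How much acceleration can a schedule obtain under a quantitative bound on third derivatives?
- What is the best dependence on $d$ and $\varepsilon$ that a schedule can achieve over all of $\mathcal F(m,L)$?

## Appendix A. Proofs for Section 3

### A.1 Exact annealing and convergence

*Proof of Proposition 3.* Part (i) is the identity $1-c_n^2=\sin^2(2n\varphi)$. Part (ii) follows from $\sin^2(4n\varphi)=4c_n^2\sin^2(2n\varphi)$.

For (iii), we have $1-\lambda/M=\cos^2\varphi$ and $s_1=1/(\lambda\cos^2\varphi)$. The left side therefore equals $(\cos^2\varphi+\sin^2\varphi)/\lambda$. ∎

*Proof of Theorem 4.* Each block length is used $K+1$ times, which gives the formula for $p_{1:T}$.

The formula for $\lambda v_T$ is a polynomial identity, so it suffices to prove it when $\sin(4N\varphi)\ne0$. Then $s_1,s_2,\dots,s_{2N}$ are all finite. We write the current variance as $(1-\delta)s_n$ and track $\delta$.

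- Initially the variance is $0$, which is $(1-\delta)s_{2N}$ with $\delta=1$.
- By Proposition 3(ii), a noiseless $\mathsf B_n$ sends $(1-\delta)s_{2n}$ to $(1-\delta)s_n$.
- By Proposition 3(i), a noisy $\mathsf B_n$ sends $(1-\delta)s_n$ to $(1-c_n^2\delta)s_n$.

Before the last step, the variance is therefore $(1-D^{2K})s_1$. By Proposition 3(iii),

$$v_T=\frac1\lambda-(1-\lambda/M)^2s_1D^{2K}=\frac{1-(1-\lambda/M)D^{2K}}{\lambda}.$$

Repeated use of the double-angle formula gives

$$D=\frac{\sin(4N\varphi)}{2N\sin(2\varphi)}.$$

For $\lambda\in[m,L]$, we have $\sin^2(2\varphi)=4\frac\lambda M(1-\frac\lambda M)\ge1/\kappa$. Hence $|D|\le\sqrt\kappa/(2N)\le\frac12$.

In (4), it follows that $p_{1:T}(\lambda_i)^2\le4^{-K-1}$ and $0\le1-r_i\le4^{-K}$. Since $r-1-\ln r\le(1-r)^2$ on $[\frac12,1]$, the KL bound follows. For the stated $K$, its two terms are at most $\varepsilon^2/4$ and $\varepsilon^4/2$. ∎

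### A.2 Stability

**Lemma 11.** The list $S(k,\omega)$ has the following properties.

- (a) The polynomial of every proper prefix has norm at most $1$.
- (b) If $\eta$ is one of its steps and $q$ is the polynomial of the steps after it, then $M\eta\|q\|\le1/\sin^2(\omega/(2k))$.

*Proof.* We induct on $k$. Both claims are immediate for $k=1$, so let $k\ge2$.

(a) A proper prefix is either a proper prefix of the first half, or the whole first half followed by a proper prefix of the second half. The first half has angle $\pi-\omega/2>\pi/2$, so its polynomial has norm $1$ by (5). The claim follows by induction.

(b) For a step in the second half, the inductive bound for $S(k/2,\omega/2)$ is the claimed bound.

For a step in the first half, put $\beta=\omega/4$, $\beta'=\pi/2-\beta$ and $\tau=2/k\le1$. The polynomial of the second half has norm $\cot^2\beta=\sin^2\beta'/\sin^2\beta$. By induction,

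$$M\eta\|q\|\le\frac{\sin^2\beta'}{\sin^2\beta\;\sin^2(\tau\beta')}.$$

The function $\sin(\tau x)/\sin x$ is nondecreasing on $(0,\pi/2]$. Indeed, its logarithmic derivative is $(\tau x\cot(\tau x)-x\cot x)/x$, and $x\cot x$ is decreasing. Since $\beta<\beta'$, the displayed bound is at most $1/\sin^2(\tau\beta)=1/\sin^2(\omega/(2k))$. ∎

*Proof of Theorem 5.* (i) Complete blocks and the final step have norm at most $1$. By Lemma 11(a), so does every infix polynomial that begins at the start of a block. Noise enters only at the ends of blocks and at the final step. Hence $\|p_{1:t}\|\le1$ and

$$\|v_t\|\le\sum_{s=1}^T\sigma_s^2=\frac{4K(4N^2-1)}{3M}+\frac1M\le\frac{16KN^2}{3M}\le\frac{11K}m,$$

using $N^2<4\kappa$. The claim follows from the law of $x_t$ in Section 2.2.

(ii) With the same noise in both runs, the outputs differ by $-\sum_t\eta_t\,p_{t+1:T}(A)e_t$. Concavity of the sine gives $\sin(\pi/(4n))\ge1/(\sqrt2\,n)$. For a step in a block $\mathsf B_n$, Lemma 11(b) therefore yields

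$$\eta_t\|p_{t+1:T}\|\le\frac{2n^2}{M}\le\frac4m.$$

The final step satisfies the same bound. Summing over $t$ completes the proof. ∎

### A.3 Lower bounds for Gaussians

*Proof of Proposition 6.* Take $A=\lambda I$ with $\lambda\in[m,L]$, and a start with $\Delta=d/2$. Write $p=p_{1:T}(\lambda)$ and $r=\lambda v_T(\lambda)$.

By (4), both $p^2$ and $r-1-\ln r$ are at most $2\varepsilon^2/d\le\frac18$. This forces $0<r\le2$, and on that range $r-1-\ln r\ge(r-1)^2/4$. Hence

$$|r-1|\le3\varepsilon/\sqrt d. \tag{6}$$

(i) We may assume $\kappa>1$. The polynomial $1-\lambda v_T(\lambda)$ has degree at most $2T$ and equals $1$ at $0$. By the extremal property of Chebyshev polynomials, the maximum modulus on $[m,L]$ of any such polynomial is at least $\rho^{2T}$, where $\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Combine this with (6) and $\ln(1/\rho)\le2/(\sqrt\kappa-1)$.

(ii) When $\sigma_t^2=2\eta_t$, recursion (3) becomes

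$$\lambda v_t-1=(1-\eta_t\lambda)^2(\lambda v_{t-1}-1)+\eta_t^2\lambda^2.$$

Thus $r-1=-p^2+\sum_tg_t^2$, where $g_t=\eta_t\lambda\,p_{t+1:T}(\lambda)$. The sum $\sum_tg_t$ telescopes to $1-p$. Using $p^2\le\frac18$, Cauchy–Schwarz and (6),

$$\frac{0.4}T\le\frac{(1-p)^2}T\le r-1+p^2\le\frac{3.5\,\varepsilon}{\sqrt d}.$$

This gives $T\ge\sqrt d/(9\varepsilon)$. ∎

## Appendix B. Proofs for Section 4

The coordinates $(h,w)$ are orthonormal. In these coordinates, the edges of $\mathcal C$ have directions $(1,0)$ and $(1,-b)$, because $\tan2\alpha=b$. Define

$$\ell(x)=(|u|\cos\alpha-|y|\sin\alpha)_+,\qquad\Lambda=\tfrac{25}{23}(1+b^2).$$

In the first quadrant, $u\cos\alpha-y\sin\alpha=(h-bw)\cos2\alpha$. Therefore

$$(h-bw)_+^2=(1+b^2)\,\ell^2. \tag{7}$$

### B.1 Regularity

*Proof of Lemma 8.* In $(h,w)$ coordinates, the gradient of $G$ in regions I, II and III is, respectively,

$$(h,\ w),\qquad (h,\ -\mu w/2),\qquad \tfrac{25}{23}(h-bw)_+\,(1,-b). \tag{8}$$

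The first two expressions agree when $w=0$. When $\mu w=2bh$, we have $h-bw=(1-2b^2/\mu)h=\frac{23}{25}h$, so the last two both equal $(h,-bh)$. The values of $G$ also agree on these boundaries, because each piece satisfies $2G=\langle x,\nabla G\rangle$.

In a sector around the $u$-axis, $G=\|x\|^2/2$. In a sector around the $y$-axis, $G=0$ by (7). The even extension is therefore continuously differentiable, and it is quadratic on each of finitely many sectors.

The Hessians of the pieces have eigenvalues $(1,1)$, $(1,-\mu/2)$, $(\Lambda,0)$ and $(0,0)$. Those of $f_1$ thus lie in $[\mu/2,\ \mu+\Lambda]\subset[\mu/2,2]$. Integrating along segments shows that $f_1\in\mathcal F(\mu/2,2)$, and $\nabla f_1(0)=0$. The claims for $f_0$ are immediate. ∎

### B.2 The comparison inequality

*Proof of Lemma 9.* We first show that, for every $x\in\mathbb R^2$ and every $\eta\in\mathbb R$,

$$\operatorname{dist}\big(x-\eta\nabla f_1(x),\ \mathcal C\big)\le(1+\mu/2)\,|1-\eta\mu|\,\operatorname{dist}(x,\mathcal C). \tag{9}$$

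By symmetry, assume that $x$ is in the first quadrant. The new point is

$$x'=(1-\eta\mu)x-\eta\nabla G(x).$$

If $x$ is in region I, then $\nabla G(x)=x$. So $x'$ is a multiple of $x$ and lies in $\mathcal C$.

Otherwise, $\operatorname{dist}(x,\mathcal C)=w>0$ and $h>0$. Put

$$\theta=\min\{b,\ \mu w/(2h)\},$$

and let $E$ be the line spanned by $(1,-\theta)$ in $(h,w)$ coordinates. Since $0\le\theta\le b$, we have $E\subset\mathcal C$. By (8), $\nabla G(x)\in E$. Finally, $x=h\,(1,-\theta)+(0,\ w+\theta h)$. It follows that

$$\operatorname{dist}(x',\mathcal C)\le\operatorname{dist}(x',E)=|1-\eta\mu|\operatorname{dist}(x,E)\le|1-\eta\mu|\,(w+\theta h).$$

As $\theta h\le\mu w/2$, this proves (9).

Next we account for the noise. Given $x'$, choose a line $E'\subset\mathcal C$ through the origin with $\operatorname{dist}(x',E')=\operatorname{dist}(x',\mathcal C)$. The component of $\sigma\xi$ normal to $E'$ has mean zero and variance $\sigma^2$. Hence

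$$\mathbb E\operatorname{dist}(x'+\sigma\xi,\mathcal C)^2\le\mathbb E\operatorname{dist}(x'+\sigma\xi,E')^2=\operatorname{dist}(x',\mathcal C)^2+\sigma^2.$$

Let $V_t=\mathbb E\operatorname{dist}(x_t,\mathcal C)^2$. Since $(1+\mu/2)^2\le e^\mu$, the two estimates give

$$V_t\le e^\mu(1-\eta_t\mu)^2V_{t-1}+\sigma_t^2,\qquad V_0=0.$$

Comparing with (3), induction yields $V_t\le e^{\mu t}v_t(\mu)$. ∎

### B.3 The width of the target

*Proof of Lemma 10.* We first show that

$$\ell^2\le2G\le\Lambda\ell^2. \tag{10}$$

It suffices to check the first quadrant.

- In region I, $2G=\|x\|^2$ and $\|x\|\cos2\alpha\le\ell\le\|x\|$. Since $\cos^{-2}2\alpha=1+b^2\le\Lambda$, (10) holds.
- In region III, $2G=\Lambda\ell^2$ by (7).
- In region II, put $q=h-bw\ge0$. Using $2bh\ge\mu w$ and $b^2=\mu/25$,

$$2G-q^2=2bhw-(b^2+\tfrac\mu2)w^2\ge(\tfrac\mu2-b^2)w^2\ge0,$$

$$q^2-\tfrac{23}{25}\cdot2G=\tfrac\mu2\,(w-2bh/\mu)^2\ge0.$$

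Together with (7), the last two inequalities give (10) in region II.

Now change variables to $z=\sqrt\mu\,y$. By (10), the expectation in the lemma is at least

$$\frac{\iint\min\{\mu\operatorname{dist}(x,\mathcal C)^2,R\}\;e^{-z^2/2-\mu u^2/2-\Lambda\ell^2/2}\,du\,dz}{\iint e^{-z^2/2-\ell^2/2}\,du\,dz}. \tag{11}$$

As $\mu\to0$, we have $\sin\alpha/\sqrt\mu\to\frac1{10}$ and $\Lambda\to\frac{25}{23}$. For fixed $(u,z)$,

$$\ell\to(|u|-|z|/10)_+,\qquad \mu\operatorname{dist}(x,\mathcal C)^2\to z^2.$$

In the denominator of (11), the integral over $u$ equals exactly

$$\frac{\sqrt{2\pi}+2|z|\sin\alpha/\sqrt\mu}{\cos\alpha}.$$

In the numerator, apply Fatou's lemma and then integrate over $u$. With $Z\sim\mathcal N(0,1)$, the lower limit of (11) as $\mu\to0$ is at least

$$\frac{\mathbb E\big[\min\{Z^2,R\}\,\big(\sqrt{2\pi\cdot23/25}+|Z|/5\big)\big]}{\mathbb E\big[\sqrt{2\pi}+|Z|/5\big]}.$$

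We have $\mathbb E|Z|=\sqrt{2/\pi}$ and $\mathbb E|Z|^3=2\sqrt{2/\pi}$. As $R\to\infty$, this ratio therefore increases to

$$\frac{\sqrt{23/25}+2/(5\pi)}{1+1/(5\pi)}>1.021.$$

Fix $R\ge8$ for which the ratio exceeds $1.021$, and then take $\mu_0$ small enough. ∎

### B.4 Completing the lower bound

*Proof of Theorem 7.* Rescaling space maps schedules to schedules, and it preserves $\kappa$, total variation and $\sqrt m\,W_2$. We may therefore assume $L=2$ and $m=\mu/2$.

For $d>2$, add $\frac\mu2x_j^2$ to both potentials for each further coordinate. The first two coordinates evolve on their own, and taking marginals increases neither distance. So it suffices to treat $d=2$.

Take $R$ and $\mu_0$ from Lemma 10, and choose $\kappa_0$ so that $\mu\le\min\{\mu_0,\frac12\}$. Let $\bar v=\mu\,v_T(\mu)$, which is random if the schedule is random.

**Accuracy on $f_0$.** For $s\in(0,1]$, the function $\cos(\sqrt{2s\mu}\,u)$ takes values in $[-1,1]$ and is $2\sqrt m$-Lipschitz. Under either notion of accuracy, its expectations under $\nu_{f_0}$ and $\pi_{f_0}$ differ by at most $2\varepsilon_0$.

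Given the schedule, the output on $f_0$ has law $\mathcal N(0,v_T(\mu)I)$. The two expectations are thus $\mathbb Ee^{-s\bar v}$ and $e^{-s}$, so

$$\mathbb E[1-e^{-s\bar v}]\le s+2\varepsilon_0.$$

By concavity and monotonicity, $1-e^{-sv}\ge(1-e^{-sR})\min\{v,R\}/R$ for all $v\ge0$. Hence

$$\mathbb E\min\{\bar v,R\}\le\frac{R\,(s+2\varepsilon_0)}{1-e^{-sR}}.$$

With $s=\sqrt{\varepsilon_0}$, the right side tends to $1$ as $\varepsilon_0\to0$. Fix $\varepsilon_0$ so that it is at most $1.004$ and $R\varepsilon_0\le0.005$.

**Accuracy on $f_1$.** The function $\psi(x)=\min\{\mu\operatorname{dist}(x,\mathcal C)^2,R\}$ takes values in $[0,R]$. Its Lipschitz constant is at most $2\sqrt{R\mu}\le R\sqrt m$, since $R\ge8$. By Lemma 10,

$$\mathbb E\psi(x_T)\ge1.02-R\varepsilon_0\ge1.015.$$

On the other hand, condition on the schedule and apply Jensen's inequality and Lemma 9. This gives

$$\mathbb E\psi(x_T)\le\mathbb E\min\{e^{\mu T}\bar v,\ R\}\le e^{\mu T}\,\mathbb E\min\{\bar v,R\}\le1.004\,e^{\mu T}.$$

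Therefore $\mu T\ge\ln(1.015/1.004)>\frac1{100}$. Since $\mu=4/\kappa$, we conclude that $T\ge\kappa/400$. ∎
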